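# SMOOTHING CONDITIONS FOR ADAPTIVE LOG-SPLINE ESTIMATION

Claude

*Autonomous unpublished manuscript*

Faraway (1992) states that a one-step location estimator built on a quadratic log-spline density estimate is adaptive. As printed, the theorem is false, even for normal data. A short proof of a corrected version is given. Suppose, in addition to Faraway's conditions, that the knot intervals are well filled with data and that the logarithm of the density $f$ varies little across each of them. With $k$ equally spaced knots in $(0,M]$, the estimator is then adaptive if and only if $k^3/(nM^2)\to0$ and $f'(M)\to0$. The correction restricts $k$ and $M$ but excludes no density allowed by the original statement.

*Key words and phrases.* Adaptation, one-step estimator, log-spline, diagonal dominance.

## 1. Introduction.

An estimator of the center of a symmetric density is adaptive if it attains, without knowledge of the density, the information bound that applies when the density is known. The question goes back to Stein (1956). Stone (1975) and Bickel (1982) gave constructions based on kernels, and Schick (1987) gave conditions under which sample splitting can be avoided. Feng, Kao, Xu and Samworth (2024) review more recent work.

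Faraway (1992) fits the log-density by a quadratic spline, using maximum likelihood, and takes one Newton step. His Theorem 4.1 asserts that the result is adaptive. The argument, the only one we know for this estimator, uses Schick's leave-one-out criterion, weak convergence of the empirical process and six lemmas. Jin (1992) proves adaptiveness for a related method in which the score is estimated directly by linear splines. Stone (1990) develops the theory of log-spline fits for a positive density on a fixed compact interval.

Faraway's theorem cannot be proved as printed. Its hypotheses allow cases where the estimator does not exist, and cases where it exists and is not adaptive. We therefore prove the full conclusion, for the same estimator, under further conditions on the knots. Two of these are regularity conditions. Given those, the other two are shown to be necessary.

The proof of adaptiveness has two lemmas. The first maximizes the likelihood over a box of spline coefficients whose sides match the local sampling error. The gradient points inward on every face, which gives existence and a pointwise error bound at once. This rests on diagonal dominance of the B-spline Gram matrix, which Faraway used to bound eigenvalues. The shape of the box is suggested by the geometric decay of inverses of band matrices [Demko (1977)].

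The second lemma conditions on the absolute residuals. This fixes the fitted spline and leaves independent signs, so no leave-one-out analysis is needed. The device is not new: see van der Vaart [(1998), Section 25.8.1] and, for conditioning arguments in more general models, Forrester, Hooper, Peng and Schick (2003). Beyond elementary probability, the proof of adaptiveness uses only Bernstein's inequality and local asymptotic normality of a location family.

Section 2 defines the estimator. Section 3 gives the results and the counterexamples. Proofs are in the Appendix.

## 2. The estimator.

Let $X_1,\dots,X_n$ be independent with density $f(x-\theta)$, where $f$ is even, and write $\Pr_\theta$ for their law. Put $\ell=\log f$. The number of knots $k$ and the largest knot $M$ are nonrandom functions of $n$, and $h=M/k$. Let $\mathcal S$ be the space of even $C^1$ functions on $[-M,M]$ that are quadratic between consecutive multiples of $h$. The *cells* and their probabilities are
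$$J_i=\{x:(i-1)h<|x|\le ih\},\qquad p_i=\int_{J_i}f,\qquad i=1,\dots,k.$$

For a trial center $t$, set $T_j=X_j-t$ and
$$P_ng=n^{-1}\sum_{j=1}^n g(T_j)1\{|T_j|\le M\},\qquad Pg=\int_{-M}^M gf.$$
The *fit* $\hat s$ at $t$ is the maximizer over $\mathcal S$ of the strictly concave function
$$L(s)=P_ns-\int_{-M}^M e^{s}.\tag{2.1}$$
The integral takes the place of a normalizing constant, as in Silverman (1982). Up to an additive constant, $\hat s$ is the maximum likelihood log-density for the residuals in $[-M,M]$. This is how we read the fit in Faraway's theorem, for which he cuts the splines off at $\pm M$. Neither counterexample below depends on this cutoff.

The Newton step from $t$ is
$$\hat\theta_t=t+P_n\hat s'/P_n\hat s'',\tag{2.2}$$
with $\hat\theta_t=t$ if the ratio is undefined. The estimator is $\hat\theta=\hat\theta_{\tilde\theta}$. Following Le Cam (1969) and Faraway, the initial estimate $\tilde\theta$ is rounded to a multiple of $n^{-1/2}$.

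## 3. Conditions for adaptiveness.

Write $\|\cdot\|$ for the supremum norm on $[0,M]$. Faraway's hypotheses are as follows.

CONDITIONS A.

(i) $n^{1/2}(\tilde\theta-\theta)=O_p(1)$.

(ii) $I=\int \ell'^2f<\infty$.

(iii) $\ell\in C^3(\mathbb R)$ and $h\|\ell'''\|\to0$.

(iv) $nh^2\to\infty$, $h\to0$ and $M\to\infty$.

We add two regularity conditions.

CONDITIONS B.

(i) $\sum_{i=1}^k\exp(-\varepsilon np_i)\to0$ for every $\varepsilon>0$.

(ii) $h\|\ell'\|\to0$.

Condition B(i) holds if $nh\min_{[0,M]}f/\log k\to\infty$.

THEOREM 3.1. *Under Conditions A and B, the fit at $\tilde\theta$ exists with probability tending to one. If also*
$$k^3/(nM^2)\to0\qquad\text{and}\qquad f'(M)\to0,\tag{3.1}$$
*then $\hat\theta$ is adaptive: for every sequence $\theta_n=\theta+O(n^{-1/2})$,*
$$n^{1/2}(\hat\theta-\theta_n)\Rightarrow N(0,I^{-1})\quad\text{under }\Pr\nolimits_{\theta_n}.\tag{3.2}$$

Put $\Delta(t)=-n^{-1/2}\sum_j\ell'(X_j-t)$. As in Faraway's paper, the numerator and denominator of (2.2) are treated separately. We show that, for the fit at $t$ and under $\Pr_t$,
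$$n^{1/2}P_n\hat s'=-\Delta(t)+o_p(1),\tag{S1}$$
$$P_n\hat s''=-I+2f'(M)+o_p(1).\tag{S2}$$

The next two results account for the added hypotheses. Neither is used to prove Theorem 3.1.

THEOREM 3.2. *Under Conditions A and B, (3.2) implies (3.1).*

PROPOSITION 3.3. *Assume Conditions A and $h\log n=O(1)$. Then* B(i) *implies* B(ii). *Moreover, if the fit at $\tilde\theta$ exists with probability tending to one, then* B(ii) *holds and the limit in* B(i) *holds for $\varepsilon=6$.*

Thus, when $h\log n=O(1)$, Conditions B go beyond what existence of the estimator requires only in asking for every $\varepsilon$ rather than $\varepsilon=6$.

*Counterexamples.* Let $f$ be standard normal and let $\tilde\theta$ be the rounded sample mean. Conditions A hold in both of the following cases.

1. Take $M=n$ and $k=\lceil n^{5/4}\rceil$. For large $n$, some three consecutive cells contain no residual. Subtracting the B-spline supported on them from any $s$ increases $L(s)$. The fit therefore does not exist, whatever the data.

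2. Take $M=\log\log n$ and $k=\lceil n^{2/5}\rceil$. Then $nh\min_{[0,M]}f=n^{3/5+o(1)}$ and $h\|\ell'\|=hM\to0$. So Conditions B hold, and the fit exists with probability tending to one. But $k^3/(nM^2)\to\infty$, and by Theorem 3.2 the estimator is not adaptive.

The second failure occurs because the score is a derivative. Its squared stochastic error is of order $k/(nh^2)=k^3/(nM^2)$, whereas A(iv) controls only $1/(nh^2)$.

*Discussion of conditions.* Every symmetric density with $I<\infty$ and $\ell\in C^3$ is covered by Theorem 3.1 for suitable $k$ and $M$. Indeed, $\int|f'|\le I^{1/2}$, so there are $y_m\to\infty$ with $f'(y_m)\to0$. Take $h=n^{-1/4}$, $k=\lceil y_m/h\rceil$ and $M=kh$, and let $m$ increase slowly enough with $n$. The requirement $f'(M)\to0$ is automatic if $f'$ is uniformly continuous.

## 4. Conclusion.

Under Conditions A and B, the two limits in (3.1) decide whether Faraway's estimator is adaptive. We have not shown that Conditions B are themselves necessary. Two situations remain open. In one, the cells are so sparse that the limit in B(i) holds for some $\varepsilon$ but not for all. In the other, the knots are so coarse that $h\log n$ is unbounded and B(ii) fails. Like the original theorem, ours concerns location with nonrandom $k$ and $M$.

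## APPENDIX

Conditions A and B are assumed except in the proof of Proposition 3.3. The letters $C$ and $c$ denote positive constants that do not depend on $n$ or on the cell, and inequalities are asserted for large $n$. Note that $\sup f\le\int|f'|<\infty$. Until the end of Lemma 5.2 we take the fit at a nonrandom $t$ and work under $\Pr_t$, so that the $T_j$ are independent with density $f$. By B(ii),
$$f(x)/f(y)\to1\quad\text{uniformly for }x,y\in[0,M],\ |x-y|\le10h.\tag{5.1}$$

Let $N$ be the quadratic B-spline with knots $0,1,2,3$. Its three pieces are $v^2/2$, $\frac12+v-v^2$ and $(1-v)^2/2$, where $v$ is the fractional part of the argument. Put $N_i(x)=N(x/h-i+1)$, which has support $[(i-1)h,(i+2)h]$. A basis of $\mathcal S$ is given on $[0,M]$ by
$$B_0=N_{-1}+N_0,\qquad B_i=N_i\quad(0<i<k),\qquad B_k=\tfrac52N_k,$$
and extended by symmetry. The three pieces of $N$ have Gram matrix
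$$\frac1{120}\begin{pmatrix}6&13&1\\13&54&13\\1&13&6\end{pmatrix}$$
on $[0,1]$. Adding over cells gives the nonzero values of $(120/h)\int_0^MB_iB_j$:

| | $j=i-2$ | $j=i-1$ | $j=i$ | $j=i+1$ | $j=i+2$ |
|---|---|---|---|---|---|
| $i=0$ | | | 92 | 27 | 1 |
| $i=1$ | | 27 | 66 | 26 | 1 |
| $2\le i\le k-3$ | 1 | 26 | 66 | 26 | 1 |
| $i=k-2$ | 1 | 26 | 66 | 26 | 2.5 |
| $i=k-1$ | 1 | 26 | 60 | 32.5 | |
| $i=k$ | 2.5 | 32.5 | 37.5 | | |

In each row the diagonal entry exceeds the sum of the others; the factor $5/2$ was chosen for this purpose. Define the weighted average $Q_ig=P(B_ig)/PB_i$. By the table and (5.1), there are absolute constants $\rho,\gamma\in(0,1)$ such that
$$Q_iB_i-\rho^{-2}\sum_{j\ne i}Q_iB_j\ge\gamma,\qquad i=0,\dots,k.\tag{5.2}$$

Put $p_0=p_1$, $\hat p_i=P_n1_{J_i}$ and $\eta_i=P_nB_i/PB_i-1$. By (5.1), $cp_i\le PB_i\le Cp_i$, and so $E\eta_i^2\le C/(np_i)$. If $0\le b\le C$ and $Pb\ge cp_i$, Bernstein's inequality gives
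$$\Pr(|P_nb/Pb-1|>\varepsilon)\le2\exp(-c\varepsilon^2np_i),\qquad0<\varepsilon\le1.\tag{5.3}$$
Hence B(i) implies that $\max_i|\eta_i|$ and $\max_i|\hat p_i/p_i-1|$ tend to zero in probability.

LEMMA 5.1. *With probability tending to one, $\hat s$ exists and*
$$|\hat s'-\ell'|+h|\hat s''|\le R_i\quad\text{on }J_i,\qquad i=1,\dots,k,$$
*where the random variables $R_i$ satisfy $ER_i^2\le o(1)+C/(nh^2p_i)$ uniformly in $i$.*

PROOF. We center the box at Schoenberg's approximation [see de Boor (1978)],
$$s_0=\sum_{i=-1}^k\ell\big((i+\tfrac12)h\big)N_i\quad\text{on }[0,M].$$
In this formula only, $\ell$ is continued beyond $M$ along its tangent. The first two coefficients agree, so the even extension of $s_0$ lies in $\mathcal S$. The formula reproduces linear functions. If we subtract from $\ell$ its tangent at $x$, the coefficients of the B-splines that are nonzero at $x$ become $O(h^2\|\ell''\|)$. Therefore
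$$|s_0-\ell|+h|s_0'-\ell'|+h^2|s_0''|\le\delta:=Ch^2(1+\|\ell''\|).\tag{5.4}$$
Taylor's formula on a unit interval gives $\|\ell''\|\le2\|\ell'\|+\|\ell'''\|$. Thus $\delta=o(h)$ by A(iii) and B(ii).

The half-widths of the box are
$$r_i=\frac2\gamma\Big(\delta+\sum_{j=0}^k\rho^{|i-j|}|\eta_j|\Big),\qquad i=0,\dots,k.$$
They satisfy $r_j\le\rho^{-|i-j|}r_i$ and $\max_ir_i=o_p(1)$. By (5.1), $p_j\ge\rho^{|i-j|}p_i$, so Minkowski's inequality yields
$$(Er_i^2)^{1/2}\le C\delta+C(np_i)^{-1/2}.\tag{5.5}$$

Let $u=\sum_ja_jB_j$ with $|a_j|\le r_j$ for all $j$. On the support of $B_i$ we have $|u+s_0-\ell|\le Cr_i$. Hence, once $\max_ir_i$ is below a fixed constant,
$$\frac1{PB_i}\frac{\partial}{\partial a_i}L(s_0+u)=1+\eta_i-Q_ie^{u+s_0-\ell}=-Q_iu+e_i,$$
where
$$|e_i|\le|\eta_i|+\delta+Cr_i^2\le\gamma r_i/2+Cr_i^2<\gamma r_i.$$
On the face $a_i=\pm r_i$, (5.2) gives $\pm Q_iu\ge\gamma r_i$, so $L$ increases when $a_i$ moves inward. The maximum over the box is therefore attained in its interior, and by concavity it is the global maximum.

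Thus $\hat s=s_0+u$ with $u$ in the box, and $h|u'|+h^2|u''|\le Cr_i$ on $J_i$. By (5.4) and (5.5) we may take $R_i=Cr_i/h$. □

Henceforth write $w=\hat s-\ell$ and $V=k/(nh^2)=k^3/(nM^2)$.

LEMMA 5.2. *If $V\to0$, then* (S1) *and* (S2) *hold.*

PROOF. Put $U=\sum_{i=1}^kp_iR_i^2$. Then $EU\le o(1)+CV\to0$. With probability tending to one, $Pw'^2\le U$ and $P_nw'^2\le2U$.

Condition on $|T_1|,\dots,|T_n|$. This fixes $\hat s$, while the signs of the $T_j$ remain independent and symmetric. Since $\hat s'$ and $\ell'$ are odd, $n^{1/2}P_n\hat s'+\Delta(t)$ has conditional mean zero and conditional variance
$$P_nw'^2+n^{-1}\sum_j\ell'(T_j)^21\{|T_j|>M\}.$$
The second term has mean $\int_{|x|>M}\ell'^2f\to0$. Chebyshev's inequality, applied conditionally, gives (S1).

Since $\hat s''$ is constant on each cell,
$$|P_n\hat s''-P\hat s''|\le h^{-1}\sum_iR_i|\hat p_i-p_i|\le U^{1/2}\Big\{\sum_i\frac{(\hat p_i-p_i)^2}{h^2p_i}\Big\}^{1/2}=o_p(1),$$
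because the sum in braces has mean at most $V$. Integration by parts gives
$$P\hat s''=2f'(M)-P\ell'^2-P(w'\ell')+2f(M)w'(M).$$
Here $P\ell'^2\to I$ and $|P(w'\ell')|\le(IU)^{1/2}$. Finally, $f(M)|w'(M)|\le f(M)R_k$. Since $p_k\ge hf(M)$ and $f$ is bounded,
$$E\{f(M)R_k\}^2\le o(1)+C/(nh^3)=o(1)+CV/M\to0.$$
This proves (S2). □

PROOF OF THEOREM 3.1. A location family with a positive $C^1$ density and finite information is differentiable in quadratic mean and locally asymptotically normal [van der Vaart (1998), Example 7.8 and Theorem 7.2]. By translation invariance, this means that for any $t_n$ and bounded $b_n$, the log likelihood ratio of $t_n+b_nn^{-1/2}$ to $t_n$ is
$$b_n\Delta(t_n)-b_n^2I/2+o_p(1)$$
under $\Pr_{t_n}$, and the two sequences of laws are mutually contiguous. Pass from $t_n$ to $t_n+(b_n+1)n^{-1/2}$, first directly and then through $t_n+b_nn^{-1/2}$. Comparing the two expansions gives
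$$\Delta(t_n+b_nn^{-1/2})=\Delta(t_n)-b_nI+o_p(1).\tag{5.6}$$

Now let $t_n=\theta_n+b_nn^{-1/2}$, with $b_n$ nonrandom and bounded. By Lemma 5.1 and contiguity, the fit at $t_n$ exists with $\Pr_{\theta_n}$-probability tending to one. Under (3.1), Lemma 5.2, contiguity and (5.6) give
$$n^{1/2}(\hat\theta_{t_n}-\theta_n)=b_n+\Delta(t_n)/I+o_p(1)=\Delta(\theta_n)/I+o_p(1).$$
By A(i) and contiguity, outside an event of arbitrarily small probability $\tilde\theta$ equals one of a fixed finite number of such sequences, namely $(\lfloor n^{1/2}\theta\rfloor+m)n^{-1/2}$ with $m$ an integer and $|m|\le m_0$. So the fit at $\tilde\theta$ exists with probability tending to one, and under (3.1), $n^{1/2}(\hat\theta-\theta_n)=\Delta(\theta_n)/I+o_p(1)$. The central limit theorem gives (3.2). □

This completes the proof of adaptiveness. What remains concerns the need for the added hypotheses.

PROOF OF THEOREM 3.2. We use two standard facts. First, in a model differentiable in quadratic mean, (3.2) forces $n^{1/2}(\hat\theta-\theta)=\Delta(\theta)/I+o_p(1)$ under $\Pr_\theta$ [van der Vaart (1998), Lemma 8.14]. Second, let $S$ be a sum of independent centered variables, with total variance $\sigma^2>0$ and each term bounded by $\beta\sigma$. Then the Berry–Esseen theorem gives
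$$\Pr(|S|\le\varepsilon\sigma)\le\varepsilon+C\beta.\tag{5.7}$$

By A(i), rounding and contiguity, there are nonrandom $t_n=\theta+O(n^{-1/2})$ such that $G_n=\{\tilde\theta=t_n\}$ has $\liminf\Pr_{t_n}(G_n)>0$. Take the fit at $t_n$ and work under $\Pr_{t_n}$. We say that $Y_n\to0$ *on* $G_n$ if $Y_n1_{G_n}=o_p(1)$.

STEP 1. *Adaptiveness forces $Pw'^2\to0$ on $G_n$.* Put $d=-I/P_n\hat s''$ and $g=d\hat s'-s_0'$, with $d=0$ and $g=-s_0'$ when the Newton ratio is undefined. By (5.4) and a variance calculation, $\Delta(t_n)=-n^{1/2}P_ns_0'+o_p(1)$. The first fact and (5.6) then show that $S=n^{1/2}P_ng\to0$ on $G_n$.

The function $g$ is odd, linear between knots and determined by the $|T_j|$. Let $m_i=\sup_{J_i}|g|$. Then $|g(x)|\ge m_i/2$ for $|x|$ in at least one end quarter of $[(i-1)h,ih]$. Apply (5.3) to the indicators of these quarter cells. With probability tending to one,
$$\sigma^2:=P_ng^2\ge c\sum_ip_im_i^2\ge cPg^2.$$
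Given the $|T_j|$, (5.7) therefore applies to $S$ with $\beta=C(n\min_ip_i)^{-1/2}\to0$. For any $a,\varepsilon>0$ we obtain
$$\Pr(G_n,\ \sigma>a)\le\Pr(G_n,\ |S|>\varepsilon a)+\varepsilon+o(1)=\varepsilon+o(1).$$
Hence $Pg^2\to0$ on $G_n$. In particular $d\ne0$ on $G_n$ outside an event of vanishing probability, because $Ps_0'^2\to I$.

The likelihood equations read $Q_ie^w=1+\eta_i$. So for $1\le i\le k-2$ there are points $x_i\in[(i-1)h,(i+2)h]$ with
$$w(x_i)=\log(1+\eta_i).\tag{5.8}$$
Fix $y>0$ with $\Lambda=\ell(y)-\ell(0)\ne0$, and take $i=\lfloor y/h\rfloor$. By (5.4) and (5.8),
$$\int_{x_1}^{x_i}g=d\{\Lambda+o_p(1)\}-\Lambda+o(1).$$
The left side tends to zero on $G_n$, because $f$ is bounded below on $[0,y+1]$. Thus $d-1\to0$ on $G_n$. Since $w'=(g+s_0')/d-\ell'$, it follows that $Pw'^2\to0$ on $G_n$.

STEP 2. *$Pw'^2$ is at least of order $V$.* Put $Z_i=(np_i)^{1/2}(\eta_{i+3}-\eta_i)$ for $1\le i\le k-5$. When $\max_i|\eta_i|\le\frac12$, (5.8), the Cauchy–Schwarz inequality and (5.1) give
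$$\sum_iZ_i^2\le4n\sum_ip_i\{w(x_{i+3})-w(x_i)\}^2\le Cnh^2\sum_i\int_{(i-1)h}^{(i+5)h}w'^2f\le Cnh^2Pw'^2.$$
Each $Z_i$ is a sum of independent centered terms bounded by $C(np_i)^{-1/2}$. Since $B_iB_{i+3}=0$, its variance is at least $p_iPB_i^2/(PB_i)^2\ge c$. By (5.7), $\Pr(|Z_i|\le\varepsilon)\le C\varepsilon+o(1)$ uniformly in $i$. By Markov's inequality, with probability at least $1-C\varepsilon-o(1)$, half or more of the $|Z_i|$ exceed $\varepsilon$, and then
$$V\le C\varepsilon^{-2}Pw'^2.$$

For a small fixed $\varepsilon$, this event meets $G_n$ in a set whose probability stays away from zero. As $V$ is nonrandom, Step 1 gives $V\to0$. Now (S2) applies, and together with $d-1\to0$ on $G_n$ it gives $f'(M)\to0$. □

Steps 1 and 2 use the likelihood equations only for $B_1,\dots,B_{k-2}$. These equations also hold if the spline is given the linear tails of Faraway's Section 2. In that case $|g|$ is constant on $\{|x|>M\}$, with $s_0'$ taken to be zero there. In the second counterexample the number of residuals in this set tends to infinity in probability, so it can be treated in Step 1 as one more cell. That counterexample, like the first, thus applies with or without the cutoff.

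PROOF OF PROPOSITION 3.3. Group the cells into $\lfloor k/5\rfloor$ blocks of five consecutive cells, with probabilities $\pi_m$, leaving at most four cells at the end. Let $W$ be the number of blocks containing no $X_j-\theta$.

Suppose the fit at $\tilde\theta$ exists with probability tending to one. As in the first counterexample, existence requires a residual in any three consecutive cells. Since $\tilde\theta-\theta=o_p(h)$, we get $\Pr(W>0)\to0$. The events that different blocks are empty are negatively correlated, so $EW^2\le EW+(EW)^2$. The Cauchy–Schwarz inequality then gives $\Pr(W>0)\ge EW/(1+EW)$. Hence
$$\sum_m(1-\pi_m)^n=EW\to0.\tag{5.9}$$
Condition B(i) also implies (5.9), so it suffices to argue from (5.9).

By (5.9), eventually every $\pi_m\ge1/n$, and so each block contains a point where $|\ell|\le\log n$. Fix $\lambda>0$. Any interval of length $\lambda$ in $[0,M]$ contains three such points at least $\lambda/4$ apart. Comparing $\ell$ with its quadratic interpolant at these points, by Rolle's theorem, gives
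$$\|\ell'\|\le C\lambda^{-1}\log n+\lambda^2\|\ell'''\|.$$
Thus $\limsup h\|\ell'\|\le C/\lambda$ for every $\lambda$, which is B(ii).

Now (5.1) is available and gives $\pi_m=(5+o(1))p_i$ for each cell of block $m$, the leftover cells being assigned to the last block. Since $\max_m\pi_m\to0$, we have $e^{-6np_i}\le(1-\pi_m)^n$. Therefore $\sum_ie^{-6np_i}\le9EW\to0$. □
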